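# OPTIMAL CONTINUATION OF SMOOTH STEP EDGES ACROSS HOLES BY TIGHT FRAME THRESHOLDING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inpainting algorithm of Cai, Chan and Shen alternates soft-thresholding in a tight frame with reinsertion of the known pixels. We ask how accurately it can continue a curved edge through a hole. We consider periodic piecewise constant images whose edges are disjoint $C^q$ curves of feature size $R$ pixels, where $q\ge2$ is any integer. We construct an undecimated tight frame of polylogarithmic redundancy, independent of the image and of the holes, for which the algorithm with small thresholds has $\ell_1$ error $O(w+w^{q+1}/R^{q-1})$ per hole of size $w$. The holes must be well separated, with sizes between a power of $\log R$ and $R$ divided by such a power. The bound is reached after polynomially many iterations and is stable under noise. For point samples, no method has a smaller worst-case order of error, and order-preserving methods cannot improve on $w^3/R$ once $w\ge2\sqrt R$. The result is asymptotic, and its constants are large.

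**Key words.** Tight frame, inpainting, edge continuation, optimal recovery

## 1. Introduction

When an edge disappears into a damaged part of a picture and emerges on the other side, an inpainting method has to decide where it ran. Total variation inpainting joins the two ends by a chord. If the hole is $w$ pixels wide and the radius of curvature is $R$, the chord misplaces about $w^3/R$ pixels, however smooth the edge is. This defect is one motivation for curvature-based models [9], which are not convex. We study whether thresholding in a fixed tight frame, which is a convex method, can do better.

Images are functions on $\Omega=(\mathbb Z/n\mathbb Z)^2$. An image $\mathbf f$ is observed on a set $\Lambda\subsetneq\Omega$ through data $\mathbf g$, with noise level

$$\varepsilon=\sum_{x\in\Lambda}|\mathbf g(x)-\mathbf f(x)|. \tag{1.1}$$

Let $\mathcal P_\Lambda$ be multiplication by the indicator of $\Lambda$. Let $\mathcal A$ be a tight frame, that is, a matrix with $\mathcal A^*\mathcal A=\mathcal I$, and let $\mathcal T_\lambda$ be componentwise soft-thresholding. Cai, Chan and Shen [3] proved that, for positive thresholds, the iteration

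$$\mathbf f_{k+1}=\mathcal P_\Lambda\mathbf g+(\mathcal I-\mathcal P_\Lambda)\mathcal A^*\mathcal T_\lambda(\mathcal A\mathbf f_k) \tag{1.2}$$

converges to a minimizer $\mathbf f^\star$ of a convex functional. They argued informally that redundancy is what carries information into the missing region, but they did not estimate $\mathbf f^\star-\mathbf f$.

Error bounds have since been obtained for randomly missing pixels [4, 5, 6]. For deterministic holes, Chan and Kang [8] analyzed harmonic and total variation inpainting. King, Kutyniok and Zhuang [15] gave guarantees for frames. They showed that shearlets recover the band-pass components of a line singularity across gaps shorter than a frame element, which in pixel units means $w=o(\sqrt n)$. This was extended to other scalings in [12] and to curved singularities in [14], again for gaps shorter than the frame elements. Convex liftings of curvature energies are studied in [7]. High-order accuracy is familiar for nonconvex procedures that first detect an edge and then fit it; see [1] for a related setting. We know of no earlier bound of higher order than that of the chord for a frame-based or convex variational inpainting method.

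In this paper we show that (1.2) can attain every order. Let $\mathbf f$ be piecewise constant, with disjoint $C^q$ edges of feature size $R$. Let the data be exact and the missing pixels lie in a square of size $w$, where $C\log^3R\le w\le cR$. With the frame of Section 2 and sufficiently small thresholds, we prove that

$$\|\mathbf f^\star-\mathbf f\|_1\le C\,w\Big(1+\frac{w^q}{R^{q-1}}\Big), \tag{1.3}$$

where $c$ and $C$ depend only on $q$. Thus the error amounts to a bounded number of pixels per unit length across holes as wide as $R^{1-1/q}$, whatever the direction of the edge. For point samples, (1.3) is optimal up to the constant. The redundancy is $O(\log^8(R/w))$, so it does not grow when a fixed scene and hole are sampled more finely. A single frame of redundancy $O(\log^8R)$ handles any number of well separated holes with sizes between $C\log^3R$ and $cR/\log^{12}R$.

The frame is not a spline framelet system, and the proof does not use sparse approximation. The heights of a smooth edge in $q+1$ equally spaced columns nearly satisfy a linear relation with integer coefficients. That relation survives reduction modulo a fixed integer, so finitely many periodic filters can test it for all slopes and curvatures at once. Adding a long difference to each filter makes the absolute value of its response penalize violations of the test. The use of linear inequalities to express parity checks is borrowed from linear programming decoding [11]. We also use a dual certificate, as is usual in $\ell_1$ recovery, and a Hardy-type inequality.

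Section 2 defines the images and the frame. Section 3 relates the iterates to an $\ell_1$ functional. Section 4 proves the error bound, Theorem 4.5. Section 5 gives lower bounds, and Section 6 concludes.

## 2. Images and Frames

In this section we fix the image model and construct the frame. Throughout, $q\ge2$ is an integer, $R\le n$, and $c,C$ are positive constants depending only on $q$. Periodic objects are lifted to the plane, whose points are written $(s,t)$. We put $Q(p,w)=p+[-w,w]^2$, write $\|\mathbf u\|_U$ for the sum of $|\mathbf u|$ over the pixels in $U$, and set $a_\pm=\max\{\pm a,0\}$ and

$$\eta(w)=1+w^qR^{1-q}.$$

### 2.1. Images with Smooth Edges

The class $\mathcal E^q(R)$ consists of the functions $F:\mathbb R^2/n\mathbb Z^2\to[0,1]$ for which there is a finite union $\Gamma$ of disjoint simple closed $C^q$ curves such that:

(i) every point of the plane at distance less than $R$ from $\Gamma$ has a unique nearest point on $\Gamma$;

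(ii) the arc-length parametrization $Z$ of each curve satisfies $|Z^{(j)}|\le R^{1-j}$ for $2\le j\le q$;

(iii) $F$ is locally constant off $\Gamma$, and on each curve it equals one of the two adjacent values.

The digital image is

$$\mathbf f(x)=\int F(x+\tau)\,d\phi(\tau),\qquad x\in\Omega, \tag{2.1}$$

where $\phi$ is any probability measure on the unit disc. This covers both point samples and local averages.

We need some standard consequences of (i) and (ii); see [10, §4] and [13, §14.6]. The open tubes of radius $R$ about the curves are disjoint. Let $\rho$ be the signed distance to $\Gamma$, positive on the brighter side (either side if there is no jump). Where $|\rho|\le R/2$ we have $|\nabla\rho|=1$ and $\|\nabla^2\rho\|\le2/R$. In each tube $F=c_0+c_1\chi$ with $c_1\ge0$, where $\chi$ is $\{0,1\}$-valued, equals $1$ on $\{\rho>0\}$, and equals $0$ on $\{\rho<0\}$. The field

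$$\xi=\min\{1,(2-4|\rho|/R)_+\}\,\nabla\rho,$$

extended by zero, is $6/R$-Lipschitz and equals $\nabla\rho$ within distance $R/4$ of $\Gamma$.

Finally, let $p\in\Gamma$ and $|\xi_2(p)|\ge\theta>0$. Inverting the first component of $Z$ shows that, in $Q(p,c_\theta R)$, the set $\Gamma$ coincides with the graph of a function $\gamma$ on $[p_1-c_\theta R,\,p_1+c_\theta R]$ satisfying

$$|\gamma^{(j)}|\le C_\theta R^{1-j},\qquad 1\le j\le q. \tag{2.2}$$

Here $c_\theta$ and $C_\theta$ depend only on $\theta$ and $q$.

### 2.2. Checks

We fix the following constants, all depending only on $q$:

- $\kappa$ is the power of two in $[16q,32q)$;
- $B$ is an integer with $B\ge C_\theta+2^{q+1}$, where $\theta=1/(4\kappa)$;
- $\beta\ge2B+2$ is a power of two, and $M=10\beta$.

We write $|b|_M$ for the distance from $b$ to $M\mathbb Z$.

The frame has one integer parameter $T\ge1$. Let $S$ be the least power of two with $S\ge C_0T^3$. Here $C_0$ is a large number depending only on $q$. We use its largeness freely and fix it in the proof of Theorem 4.5. Until then, the constants $c,C$ do not depend on it. Put

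$$w_-=\max\{2^{-T}R,\,S\},\qquad w_+=R/S^4,$$

and assume $w_-\le w_+$.

A *level* is a power of two $L\in[2w_-,8w_+]$. A *scale* of the level $L$ is a power of two $\delta\in[4\eta(L),L/\beta]$. There are at most $T$ levels. Since $2^{-(q-1)T}\le\eta(L)/L\le1/S$, each level has at least one and at most $qT$ scales.

A filter $h$ acts by $h\mathbf u(x)=\sum_zh(z)\mathbf u(x+z)$, and we use the same formula for functions on $\mathbb R^2$. Fix a level $L$ and a scale $\delta$, and put $H=\kappa L$. For integers $0\le m\le q$ and $-H/\delta\le b<H/\delta$, let

$$D_{m,b}\mathbf u(x)=\mathbf u\big(x+(mL,(b+1)\delta)\big)-\mathbf u\big(x+(mL,b\delta)\big).$$

The sum of all these differences is the *gate*

$$G\mathbf u(x)=\sum_{m=0}^q\big[\mathbf u(x+(mL,H))-\mathbf u(x+(mL,-H))\big].$$

For $r\in(\mathbb Z/M\mathbb Z)^q$ let $\hat r=\sum_{m=1}^q(-1)^{m-1}\binom qm r_m$. The *checks* are the filter $K_*=-D_{0,0}$ and the $M^q$ filters

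$$K_r=\frac{\delta}{2(q+1)H}\Big(\sum_{|b-\hat r|_M>B}D_{0,b}-\sum_{m=1}^q\ \sum_{|b-r_m|_M>1}D_{m,b}\Big). \tag{2.3}$$

Every check $K$ has $\|K\|_1\le2$, and its response to a $\{0,1\}$-valued function lies in $[-1,1]$. The next lemma shows that an edge passing through the gate gives no positive response to any check.

**Lemma 2.1.** *Let $y\in\mathbb R^2$ satisfy $\operatorname{dist}(y,\Gamma)\le2H$, and let $\chi'$ be $\chi$ or $1-\chi$. Suppose that $G\chi'(y)=q+1$. Then for each $m$ there is an index $a_m$ such that $D_{m,b}\chi'(y)$ equals $1$ for $b=a_m$ and $0$ otherwise. Moreover,*

$$|a_m-r_m|_M\le1\ \text{ for }1\le m\le q\quad\Longrightarrow\quad|a_0-\hat r|_M\le B, \tag{2.4}$$

*and $K\chi'(y)\le0$ for every check $K$.*

*Proof.* On each segment $y+\{mL\}\times[-H,H]$, the function $\chi'$ is $0$ at the bottom and $1$ at the top. Hence the segment contains a point $p^m\in\Gamma$. Taylor's formula for $\rho$ gives

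$$|\xi(p^0)\cdot(p^q-p^0)|\le5H^2/R\le L/2,$$

so $qL|\xi_1(p^0)|\le2H|\xi_2(p^0)|+L/2$. As $\xi(p^0)$ is a unit vector, this forces $|\xi_2(p^0)|\ge1/(4\kappa)$.

Thus (2.2) applies, and each segment meets $\Gamma$ exactly once. The indices $a_m$ therefore exist and satisfy

$$a_m\delta\le\gamma(y_1+mL)-y_2\le(a_m+1)\delta. \tag{2.5}$$

The $q$th difference of $\gamma$ with step $L$ has modulus at most $C_\theta L^qR^{1-q}\le C_\theta\delta$. Consequently

$$\Big|\sum_{m=0}^q(-1)^m\binom qm a_m\Big|\le C_\theta+2^q,$$

which implies (2.4).

When applied to $\chi'$ at $y$, the first sum in (2.3) is $0$ or $1$, and the double sum is a nonnegative integer. By (2.4), the former vanishes whenever the latter does. Hence $K_r\chi'(y)\le0$. The inequality $K_*\chi'(y)\le0$ is immediate. □

### 2.3. The Tight Frame

Let $\mathcal V=\{-S,\dots,S\}^2$. A *band* is a family of filters indexed by $v\in\mathcal V$. Each band has an integer *mesh* $\ell$, and we write $V=\ell v$. For each level $L$ we take the band

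$$h\mathbf u(x)=\mathbf u(x+V)-\mathbf u(x),\qquad \ell=L/S. \tag{2.6}$$

For each level, each of its scales and each check $K$, we take the band

$$h\mathbf u(x)=(q+1)\big[\mathbf u(x+V)-\mathbf u(x-V)\big]-G\mathbf u(x)-K\mathbf u(x),\qquad\ell=L. \tag{2.7}$$

We also take the bands (2.7) with the two coordinates exchanged in $G$ and $K$.

Let $\mathcal H$ be the list of all these filters. There are at most $CT^2$ bands. Each $h\in\mathcal H$ annihilates constants, satisfies $\|h\|_1\le4q+6$, and is supported in the disc of radius $\sqrt2S\ell$.

Put $\omega=(4q+6)^{-1}|\mathcal H|^{-1/2}$. Then $\omega^2\sum_hh^*h\le\mathcal I$, so we may define

$$\mathcal A_0=\Big(\mathcal I-\omega^2\sum_{h\in\mathcal H}h^*h\Big)^{1/2},\qquad\mathcal A=\begin{bmatrix}\mathcal A_0\\(\omega h)_{h\in\mathcal H}\end{bmatrix}. \tag{2.8}$$

Every block is a periodic convolution, and $\mathcal A^*\mathcal A=\mathcal I$. So $\mathcal A$ is an undecimated tight frame that depends only on $n,q,R$ and $T$. Its redundancy is $|\mathcal H|+1\le CT^2S^2=O(T^8)$.

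## 3. Tight Frame Inpainting Algorithm

In this section we specify the thresholds in (1.2) and compare the iterates with the true image in an $\ell_1$ functional.

### 3.1. The Iteration

We assume that the data $\mathbf g$ take values in $[0,1]$ on $\Lambda$.

**Algorithm 1.**

(i) *Choose $\nu>0$ and $\mathbf f_0\in[0,1]^\Omega$. Give the rows of $\mathcal A_0$ the threshold $\nu^2$, and all other rows of (2.8) the threshold $\nu$.*

(ii) *Compute $\mathbf f_1,\mathbf f_2,\dots$ by (1.2).*

Let $\mathbf C=\{\mathbf u:\mathcal P_\Lambda\mathbf u=\mathcal P_\Lambda\mathbf g\}$ and

$$\Phi(\mathbf u)=\min_\alpha\Big\{\frac12\|\mathcal A\mathbf u-\alpha\|_2^2+\|\operatorname{diag}(\lambda)\alpha\|_1\Big\}.$$

We use three facts from [3, §4.1], which hold for any tight frame and any positive thresholds. The function $\Phi$ is convex with a $1$-Lipschitz gradient. The iterate $\mathbf f_{k+1}$ is the projection of $\mathbf f_k-\nabla\Phi(\mathbf f_k)$ onto $\mathbf C$. The sequence $\mathbf f_k$ converges to a minimizer $\mathbf f^\star$ of $\Phi$ on $\mathbf C$.

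### 3.2. Algorithm 1 as Approximate $\ell_1$ Minimization

Define the seminorm

$$J(\mathbf u)=\frac1{|\mathcal V|}\sum_{h\in\mathcal H}\|h\mathbf u\|_1,$$

which satisfies $J(\mathbf u)\le CT^2\|\mathbf u\|_1$.

**Lemma 3.1.** *For every $k\ge1$,*

$$J(\mathbf f_k)-J(\mathbf f)\le CT^2\varepsilon+Cn^2\Big(T^3S\nu+\frac{T}{S\nu k}\Big).$$

*Proof.* A projected gradient step satisfies

$$\Phi(\mathbf f_{i+1})-\Phi(\mathbf u)\le\tfrac12\|\mathbf f_i-\mathbf u\|_2^2-\tfrac12\|\mathbf f_{i+1}-\mathbf u\|_2^2\qquad\text{for all }\mathbf u\in\mathbf C;$$

see [2, Lemma 2.3]. Taking $\mathbf u=\mathbf f_i$ shows that $\Phi(\mathbf f_i)$ is nonincreasing for $i\ge1$. Now take $\mathbf u=\tilde{\mathbf f}:=\mathcal P_\Lambda\mathbf g+(\mathcal I-\mathcal P_\Lambda)\mathbf f\in[0,1]^\Omega$ and sum over $i<k$. This gives $\Phi(\mathbf f_k)\le\Phi(\tilde{\mathbf f})+n^2/(2k)$.

A coefficient $a$ with threshold $\lambda_i$ contributes between $\lambda_i|a|-\lambda_i^2/2$ and $\lambda_i|a|$ to $\Phi$. Also $\|\mathcal A_0\tilde{\mathbf f}\|_1\le n\|\tilde{\mathbf f}\|_2\le n^2$. Hence

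$$\omega\nu|\mathcal V|\big(J(\mathbf f_k)-J(\tilde{\mathbf f})\big)\le n^2\Big(\frac{|\mathcal H|\nu^2}2+\nu^2+\frac1{2k}\Big).$$

The lemma follows from $|\mathcal H|\le CT^2|\mathcal V|$, $\omega^{-1}\le CTS$ and $J(\tilde{\mathbf f})\le J(\mathbf f)+CT^2\varepsilon$. □

## 4. Error Analysis of Algorithm 1

In this section we show that, for suitable holes, an image that fits the data and does not have a much larger value of $J$ than $\mathbf f$ must be close to $\mathbf f$. We fix $F\in\mathcal E^q(R)$ and its samples $\mathbf f$. We let $\mathbf u\in\mathbb R^\Omega$ be arbitrary and put $\mathbf e=\mathbf u-\mathbf f$.

Two elementary facts will be used several times. First, every mesh satisfies $\ell\le8R/S^4$. So if $\operatorname{dist}(x,\Gamma)\le2S\ell$, then the disc of radius $2S\ell$ about $x$ lies within distance $R/4$ of a single curve, and

$$|\rho(x+z)-\rho(x)-z\cdot\xi(x)|\le|z|^2/R\le\ell/2\qquad\text{for }|z|\le2S\ell. \tag{4.1}$$

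Second, for any unit vector $\zeta$, any $a\in\mathbb R$ and any $d\ge1$,

$$\#\{v\in\mathcal V:|v\cdot\zeta-a|\le d\}\le Cd\,|\mathcal V|/S. \tag{4.2}$$

### 4.1. Signs of the Frame Coefficients

For a filter $h\in\mathcal H$ with index $v$ and mesh $\ell$, put

$$\sigma_h(x)=\max\Big\{-1,\min\Big\{1,\frac{v\cdot\xi(x)}{4\kappa}\Big\}\Big\}.$$

We call the pixel $x$ *regular* for $h$ if $\operatorname{dist}(x,\Gamma)>2S\ell$ or $|\sigma_h(x)|=1$.

**Lemma 4.1.** *If $x$ is regular for $h$, then $|h\mathbf f(x)|=\sigma_h(x)\,h\mathbf f(x)$. If $\operatorname{dist}(x,\Gamma)>2S\ell$, then $h\mathbf f(x)=0$.*

*Proof.* The second claim holds because $h$ annihilates constants. Suppose now that $\operatorname{dist}(x,\Gamma)\le2S\ell$ and $\sigma_h(x)=1$. The case $\sigma_h(x)=-1$ follows on replacing $(\rho,\chi)$ by $(-\rho,1-\chi)$. By (2.1), it suffices to show that $h\chi(y)\ge0$ whenever $|y-x|\le1$.

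By (4.1),

$$\rho(y+V)-\rho(y)\ge3\kappa\ell,\qquad\rho(y)-\rho(y-V)\ge3\kappa\ell. \tag{4.3}$$

Thus $\chi(y-V)\le\chi(y)\le\chi(y+V)$, which settles the filters (2.6). It also settles (2.7) when $|\rho(y)|>2H$, since then $G\chi(y)=K\chi(y)=0$.

For (2.7) with $|\rho(y)|\le2H$, we have $\kappa\ell=H$, so (4.3) gives $\chi(y+V)=1$ and $\chi(y-V)=0$. Therefore

$$h\chi(y)=\big(q+1-G\chi(y)\big)-K\chi(y). \tag{4.4}$$

The bracket is a nonnegative integer. If it is positive, we use $K\chi(y)\le1$. If it is zero, we use Lemma 2.1. □

Define the nonnegative *penalties*

$$\pi_h(x)=\begin{cases}|h\mathbf u(x)|-\sigma_h(x)\,h\mathbf u(x),&x\text{ regular for }h,\\0,&\text{otherwise},\end{cases}\qquad\Pi(U)=\frac1{|\mathcal V|}\sum_{h\in\mathcal H}\sum_{x\in U}\pi_h(x).$$

**Lemma 4.2.** $\Pi(\Omega)\le J(\mathbf u)-J(\mathbf f)+CT^2S^{-1}\|\mathbf e\|_1$.

*Proof.* At a regular pixel, Lemma 4.1 gives $|h\mathbf u|-|h\mathbf f|=\pi_h+\sigma_h\,h\mathbf e$. At any other pixel, $|h\mathbf u|-|h\mathbf f|\ge\sigma_h\,h\mathbf e-2|h\mathbf e|$. Hence

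$$\sum_x\pi_h(x)\le\|h\mathbf u\|_1-\|h\mathbf f\|_1+\Big|\sum_x\sigma_h(x)h\mathbf e(x)\Big|+2\sum_{x\text{ not regular}}|h\mathbf e(x)|. \tag{4.5}$$

For $z$ in the support of $h$, the Lipschitz bound on $\xi$ gives

$$|\sigma_h(y-z)-\sigma_h(y)|\le|v\cdot(\xi(y-z)-\xi(y))|\le12S^2\ell/R\le1/S. \tag{4.6}$$

Since $\sum_zh(z)=0$, it follows that

$$\Big|\sum_x\sigma_h(x)h\mathbf e(x)\Big|=\Big|\sum_y\mathbf e(y)\sum_zh(z)\big(\sigma_h(y-z)-\sigma_h(y)\big)\Big|\le\frac CS\|\mathbf e\|_1.$$

Next, suppose that $y-z$ is not regular for some $z$ in the support of $h$. Then $\operatorname{dist}(y,\Gamma)\le4S\ell$, so $|\xi(y)|=1$. Moreover $|v\cdot\xi(y)|\le5\kappa$ by (4.6). The last sum in (4.5) is therefore at most $C\sum|\mathbf e(y)|$, taken over the pixels $y$ with these two properties. By (4.2), a given $y$ has them for at most $C|\mathcal V|/S$ filters of each band.

Summing (4.5) over all filters of the at most $CT^2$ bands and dividing by $|\mathcal V|$ completes the proof. □

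### 4.2. Error Away from the Edges

We call a missing pixel $y$ *flanked* if there is $z\in\mathbb Z^2$, with $d=\|z\|_\infty\in[w_-,w_+]$, such that $\operatorname{dist}(y,\Gamma)\ge10d$ and all pixels of $Q(y+z,d/4)$ and $Q(y-z,d/4)$ are known. Let $\Lambda^+$ be the set of pixels that are known or flanked.

**Lemma 4.3.** $\|\mathbf e\|_{\Lambda^+}\le C\big(\Pi(\Omega)+T\|\mathbf e\|_\Lambda\big)$.

*Proof.* Let $y$ be flanked, and take the level $L\in[2d,4d)$. At least $(S/8)^2$ filters of the band (2.6) at this level have $V\in Q(z,d/4)$. For each of them, $y\pm V\in\Lambda$ and $|V|<2d$. Both $y$ and $y-V$ are then farther than $2L=2S\ell$ from $\Gamma$. So they are regular, and $h\mathbf u=h\mathbf e$ there.

The function $a\mapsto|a|-\sigma a$ is $2$-Lipschitz when $|\sigma|\le1$. Therefore

$$\pi_h(y)+\pi_h(y-V)\ge2|\mathbf e(y)|+\big(\sigma_h(y)-\sigma_h(y-V)\big)\mathbf e(y)-2|\mathbf e(y+V)|-2|\mathbf e(y-V)|.$$

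By (4.6), the first two terms on the right add up to at least $|\mathbf e(y)|$. We sum over these filters and over all flanked $y$, and divide by $|\mathcal V|$. Each $\pi_h(x)$ occurs at most twice. Each known pixel occurs at most twice for each of the at most $T|\mathcal V|$ filters (2.6). The lemma follows. □

### 4.3. Error in a Gap of an Edge

The next lemma is the central estimate.

**Lemma 4.4.** *Let $p\in\Gamma$ and $w\in[w_-,w_+]$. Put $Q=Q(p,w)$ and $Q^*=Q(p,512qw)$, and let $L$ be the level in $[4w,8w)$. Then*

$$\|\mathbf e\|_Q\le C\big(w\eta(w)+\Pi(Q^*)+T\|\mathbf e\|_{Q^*\setminus Q}+TE\big),\qquad E=\frac1{|\mathcal V|}\sum_{v\in\mathcal V}\sum_{x\in Q^*}|\mathbf e(x+Lv)|.$$

*Proof.* The list $\mathcal H$ is symmetric in the two coordinates, and the penalties do not change when $(F,\mathbf u,\rho)$ is replaced by $(1-F,1-\mathbf u,-\rho)$. So we may assume that $\xi_2(p)\ge1/\sqrt2$.

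By (2.2), the edge in $Q(p,2H)\subset Q^*$ is a graph $t=\gamma(s)$ with $|\gamma'|\le2$, and $\chi=1$ above it. Apart from those shifted by $\pm V$, all points used below lie in $Q(p,2H)$. For these points, (2.1) shows that

$$\mathbf f(s,\cdot)\text{ is constant on }\{t>\gamma(s)+3\}\text{ and on }\{t<\gamma(s)-3\}. \tag{4.7}$$

If $|s-p_1|\le w$, then the pixels $(s,t)$ with $|t-\gamma(s)|\ge L$ lie outside $Q$. So do the columns $s+mL$ for $1\le m\le q$.

Let $X$ be the set of pixels $(s,t)$ with $|s-p_1|\le w$ and $-H/2\le t-\gamma(s)<H/2$. For a column $s$ of $X$ and a scale $\delta$ of $L$, put

$$Y_{s,\delta}=\sum_K\ \sum_{t:(s,t)\in X}\big(K\mathbf u(s,t)\big)_+,$$

where $K$ runs over the checks of level $L$ and scale $\delta$.

*Step 1: the penalties control the checks.* Let $x\in X$ and $|y-x|\le1$. For $0\le m\le q$ we have

$$|\gamma(y_1+mL)-y_2|\le H/2+2qL+3<H.$$

Hence $G\chi(y)=q+1$ and $|\rho(y)|\le H$.

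By (4.2) and the symmetry $v\mapsto-v$, at least a third of the indices $v$ satisfy $v\cdot\xi(p)\ge5\kappa$. Let $h$ be the filter (2.7) with such an index. Since $|x-p|\le H$, the Lipschitz bound on $\xi$ gives $\sigma_h(x)=1$. Then (4.4) gives $h\mathbf f(x)=-K\mathbf f(x)$, and so

$$K\mathbf u(x)=-h\mathbf u(x)+(q+1)\big[\mathbf e(x+V)-\mathbf e(x-V)\big]-G\mathbf e(x).$$

Here $-h\mathbf u(x)\le\pi_h(x)$, and $G\mathbf e(x)$ involves only pixels of $Q^*\setminus Q$. We take positive parts, average over these $v$, and sum over $x$, $K$ and $\delta$. This gives

$$\sum_{s,\delta}Y_{s,\delta}\le C\big(\Pi(Q^*)+T\|\mathbf e\|_{Q^*\setminus Q}+TE\big). \tag{4.8}$$

*Step 2: the checks control the variation off the edge.* Fix a column $s$ of $X$. Write $\gamma=\gamma(s)$, $u(t)=\mathbf u(s,t)$, $e(t)=\mathbf e(s,t)$ and $\Delta_\delta u(t)=u(t+\delta)-u(t)$. Let $O_s$ be the sum of $|\mathbf e|$ over the pixels of $Q^*\setminus Q$ in the columns $s,s+L,\dots,s+qL$. Since $2w<L$, we have $\sum_sO_s\le\|\mathbf e\|_{Q^*\setminus Q}$.

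Let $N_\delta$ be the sum of $(\Delta_\delta u(t))_-$ over all $t$ such that both $t$ and $t+\delta$ are within $3H/2$ of $\gamma$. If $(s,t)\in X$, the summand equals $(K_*\mathbf u(s,t))_+$. Otherwise both pixels lie outside $Q$, and $\Delta_\delta u(t)=\Delta_\delta e(t)$ by (4.7). Hence

$$N_\delta\le Y_{s,\delta}+2O_s. \tag{4.9}$$

Now let $x=(s,t)\in X$. Take the indices $a_m$ of Lemma 2.1 at $y=x$, and choose $r_m=a_m\bmod M$. If $|b-a_m|\ge2$, then $D_{m,b}\mathbf f(x)=0$ by (2.5), (4.7) and $\delta\ge4$. So in the double sum of $K_r\mathbf u(x)$ we may replace $\mathbf u$ by $\mathbf e$.

Consider the shell $U_\delta=\{t'\in\mathbb Z:\beta\delta\le|t'-\gamma|\le4\beta\delta\}$. If $t+b\delta\in U_\delta$, then $|b\delta|\le H/2+4L<H$, and (2.5) gives

$$2B<\beta-1\le|b-a_0|\le4\beta+1\le M/2.$$

Since $|a_0-\hat r|_M\le B$ by (2.4), this index $b$ occurs in the first sum of (2.3). Applying $|a|=a+2a_-$ to all terms of that sum, we get

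$$\sum_{b:\,t+b\delta\in U_\delta}|\Delta_\delta u(t+b\delta)|\le\frac{2(q+1)H}\delta\big(K_r\mathbf u(x)\big)_++\sum_{m\ge1}\sum_b|D_{m,b}\mathbf e(x)|+2\sum_b\big(\Delta_\delta u(t+b\delta)\big)_-.$$

We sum this over the $H$ consecutive values of $t$ with $(s,t)\in X$. Each residue class modulo $\delta$ occurs exactly $H/\delta$ times, and $\Delta_\delta u=\Delta_\delta e$ on $U_\delta$. Dividing by $H/\delta$ and using (4.9), we obtain

$$W_\delta:=\sum_{t\in U_\delta}|\Delta_\delta e(t)|\le2(q+1)Y_{s,\delta}+2O_s+2N_\delta\le C(Y_{s,\delta}+O_s). \tag{4.10}$$

*Step 3: summation over the scales.* Let $I(\mu)$ be the sum of $|e(t)|$ over $\mu\le|t-\gamma|<2\mu$, and take $\mu=\beta\delta$. For $\mu\le t-\gamma<2\mu$,

$$|e(t)|\le\frac12|e(t+\mu)|+\frac12|e(t+2\mu)|+\sum_{i=0}^{2\beta-1}|\Delta_\delta e(t+i\delta)|.$$

The points $t+\mu$ and $t+2\mu$ together cover the integers of $\gamma+[2\mu,4\mu)$ once. The same argument applies below the edge. Therefore

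$$I(\beta\delta)\le\tfrac12I(2\beta\delta)+2\beta W_\delta.$$

Let $\delta_0$ be the smallest scale and $\mu_0=\beta\delta_0$, so that $\mu_0\le L$ and $\mu_0\le C\eta(w)$. We sum over $\delta=\delta_0,2\delta_0,\dots,L/\beta$ and absorb the halved terms on the left. Since $I(2L)\le O_s$, (4.10) gives

$$\sum_{\mu_0\le|t-\gamma|<4L}|e(t)|\le C\sum_\delta(Y_{s,\delta}+O_s). \tag{4.11}$$

*Step 4: the pixels next to the edge.* Let $|t-\gamma|<\mu_0$. We bound $u(t)$ from above through $u(t+2\mu_0)$ and from below through $u(t-2\mu_0)$. Since $0\le\mathbf f\le1$, this gives

$$|e(t)|\le1+|e(t+2\mu_0)|+|e(t-2\mu_0)|+\sum_{i=-2\beta}^{2\beta-1}\big(\Delta_{\delta_0}u(t+i\delta_0)\big)_-.$$

The points $t\pm2\mu_0$ are covered by (4.11). Summing over $t$ and using (4.9) and (4.11), we find

$$\sum_{|t-\gamma|<4L}|e(t)|\le C\Big(\eta(w)+\sum_\delta Y_{s,\delta}+TO_s\Big).$$

The left side includes every pixel of $Q$ in the column $s$. Summing over the at most $2w+1$ columns and inserting (4.8) proves the lemma. □

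### 4.4. The Error Bound

We can now state and prove the main result.

**Theorem 4.5.** *For every integer $q\ge2$ there are constants $C_0$ and $C$ with the following property. Let $F\in\mathcal E^q(R)$, let $\mathbf f$ be given by (2.1), and let $T$ be such that $w_-\le w_+$. Suppose that there are points $p_j\in\Gamma$ and sizes $w_j\in[w_-,w_+]$ such that*

(a) *every missing pixel that is not flanked lies in some $Q(p_j,w_j)$, and*

(b) *the squares $Q(p_j,512qw_j)$ are pairwise disjoint.*

*Then, for data in $[0,1]$ with noise level (1.1), the iterates of Algorithm 1 satisfy*

$$\|\mathbf f_k-\mathbf f\|_1\le C\Big[\sum_jw_j\Big(1+\frac{w_j^q}{R^{q-1}}\Big)+T^3\varepsilon+n^2\Big(T^7\nu+\frac1{\nu k}\Big)\Big],\qquad k\ge1. \tag{4.12}$$

*The limit $\mathbf f^\star$ satisfies the same bound without the term $1/(\nu k)$.*

*Proof.* Take $\mathbf u=\mathbf f_k$, so that $\|\mathbf e\|_\Lambda=\varepsilon$. Let $Q_j$, $Q_j^*$, $L_j$ and $E_j$ be the objects of Lemma 4.4 for $(p_j,w_j)$.

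We first bound $\sum_jE_j$. Fix a level $L$ and a pixel $y$. By (b), for each $v$ there is at most one $j$ with $y-Lv\in Q_j^*$. If there is one and $L_j=L$, then $|\rho(y-Lv)|\le CL$ and $\operatorname{dist}(y,\Gamma)\le2SL$. So (4.1) gives $|v\cdot\xi(y)-\rho(y)/L|\le C$. By (4.2), this happens for at most $C|\mathcal V|/S$ indices $v$. Summing over $y$ and over the levels, we get

$$\sum_jE_j\le CTS^{-1}\|\mathbf e\|_1.$$

By (a) and (b), the sets $Q_j^*\setminus Q_j$ are disjoint and their pixels belong to $\Lambda^+$. Lemmas 4.4, 4.3 and 4.2 now give

$$\begin{aligned}\|\mathbf e\|_1&\le\|\mathbf e\|_{\Lambda^+}+\sum_j\|\mathbf e\|_{Q_j}\\&\le C\Big(\sum_jw_j\eta(w_j)+T\,\Pi(\Omega)+T^2\varepsilon+\frac{T^2}S\|\mathbf e\|_1\Big)\\&\le C\Big(\sum_jw_j\eta(w_j)+T\big(J(\mathbf f_k)-J(\mathbf f)\big)_++T^2\varepsilon+\frac{T^3}S\|\mathbf e\|_1\Big).\end{aligned}$$

The constant here does not depend on $C_0$, and $T^3/S\le1/C_0$. We fix $C_0$ so large that the last term can be absorbed on the left. Lemma 3.1 and $C_0T^3\le S\le2C_0T^3$ then yield (4.12). Letting $k\to\infty$ gives the bound for $\mathbf f^\star$. □

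**Corollary 4.6.** *Let $F\in\mathcal E^q(R)$ and $\varepsilon=0$. Suppose that the missing pixels are covered by squares $Q(x_j,w_j)$ with integers $w_j\in[w_-,w_+/32]$, and that the squares $Q(x_j,2^{15}qw_j)$ are pairwise disjoint. If $\nu=T^{-7}n^{-2}$ and $k\ge T^7n^4$, then*

$$\|\mathbf f_k-\mathbf f\|_1\le C\sum_jw_j\Big(1+\frac{w_j^q}{R^{q-1}}\Big),$$

*and the same holds for $\mathbf f^\star$.*

*Proof.* A missing pixel of $Q(x_j,w_j)$ at distance at least $30w_j$ from $\Gamma$ is flanked, with $z=(3w_j,0)$. If some pixel of the square is closer to $\Gamma$, choose $p_j\in\Gamma$ with $\|p_j-x_j\|_\infty\le31w_j$. The resulting squares $Q(p_j,32w_j)$ satisfy (a) and (b). The last term in the bracket of (4.12) is at most $2$. □

For one hole with $C\log^3R\le w\le cR$, the choice $T=\lceil\log_2(R/w)\rceil$ satisfies $w_-\le w\le w_+/32$. This proves (1.3). The choice $T=\lceil\log_2R\rceil$ gives the single frame for all sizes announced in the introduction.

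Theorem 4.5 also allows long scratches. If the strip $|s|\le w$ is missing, with an integer $w\in[w_-,w_+/3]$, then all its pixels at distance at least $30w$ from $\Gamma$ are flanked. Conditions (a) and (b) then concern only the places where the strip approaches an edge.

## 5. Remarks on Algorithm 1

In this section we compare the bound with what other methods can achieve. We take exact point samples and $n\ge10R$. The missing set consists of the pixels of $Q(0,w)$, where $w$ is an integer with $2\le w\le cR$. A *method* is any map from data on $\Lambda$ to images.

### 5.1. Optimality

**Proposition 5.1.** *Every method has $\ell_1$ error at least $c\,w\eta(w)$ on some image of $\mathcal E^q(R)$.*

*Proof.* Let $F$ be the indicator of the band $0\le t\le n/2$. Fix a smooth function $\psi$ supported in $[-1,1]$, with $0\le\psi\le1$ and $\psi=1$ on $[-\frac12,\frac12]$. Let $F'$ be the indicator of the closed band whose lower edge is instead $t=a\psi(s/w)$, where $a=c'w^qR^{1-q}$.

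For small $c'=c'(q)$, both functions belong to $\mathcal E^q(R)$, and they give the same data. They differ at every pixel with $|s|\le w/2$ and $0\le t<a$. There are at least $w\max\{1,a\}$ such pixels. Any output is at $\ell_1$ distance at least half this number from one of the two images. □

### 5.2. Relation to Order-Preserving Methods

We call a method *order-preserving* if increasing the data cannot decrease any pixel of the output. Harmonic inpainting is an example. So is inpainting by anisotropic total variation, or by total variation on any fixed weighted graph, if the largest minimizer is selected. Such methods gain nothing from smoothness beyond $C^2$, in analogy with Godunov's order barrier for monotone difference schemes.

**Proposition 5.2.** *If $w\ge2\sqrt R$, every order-preserving method has $\ell_1$ error at least $w^3/(11R)$ on a disc or on a straight band, both of which belong to $\mathcal E^q(R)$ for all $q$.*

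*Proof.* Let $F$ be the indicator of the closed disc of radius $R$ centered at $(0,-\sqrt{R^2-w^2})$. Let $F'$ be the indicator of the band $-n/2\le t\le0$. The cap of the disc above $t=0$ lies in the hole, so $\mathbf f\le\mathbf f'$ on $\Lambda$. The outputs therefore satisfy $\mathbf u\le\mathbf u'$.

At each pixel of the cap, $|\mathbf u-\mathbf f|+|\mathbf u'-\mathbf f'|\ge1-\mathbf u+\mathbf u'\ge1$. For $|s|\le w/2$, the cap has height at least $3w^2/(8R)\ge3/2$. So it contains at least $3w^3/(16R)$ pixels, and one of the two errors is at least half of this. □

For example, let $w$ be of order $R^{1-1/q}$ with $q\ge3$. Order-preserving methods then have worst-case error at least $cwR^{1-2/q}$, whereas Algorithm 1 has error $O(w)$.

### 5.3. Redundancy

It is argued in [3, §5.3] that known coefficients can inform missing ones only in a redundant system. The Haar basis shows how large the effect is.

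Let $\mathcal A$ be orthonormal and all thresholds positive. Removing from $\mathbf f^\star$ a nonzero component along a basis vector supported in the hole would preserve the data and lower $\Phi$. So all such components vanish. For the two-dimensional Haar basis, with $n$ a power of two, $\mathbf f^\star$ is therefore constant on every dyadic square inside the hole. One such square has side greater than $w/2$. A horizontal edge of unit contrast that bisects it causes an error of at least $w^2/8$.

Replacing this basis by the frame (2.8), of redundancy $O(\log^8(R/w))$, thus lowers the worst-case error from at least $w^2/8$ to the optimal order $w\eta(w)$, in the range of (1.3).

## 6. Conclusions and Perspectives

We have shown that the iteration of [3], with a fixed tight frame of polylogarithmic redundancy, continues $C^q$ edges of piecewise constant images across well separated holes at the optimal rate, for every integer $q\ge2$. The bound holds after polynomially many iterations and is stable in $\ell_1$. Convexity and shift invariance therefore impose no barrier on the order of edge continuation.

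The constants grow rapidly with $q$, and the condition $w_-\le w_+$ requires $R$ to be far larger than in practical images. It would be interesting to find smaller filter banks that use the same mechanism. Our proof also needs constant gray levels and at most one edge under each filter. We do not know whether the same orders can be reached for piecewise smooth images, at junctions, or for structures thinner than the hole.
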